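# On the order of convergence of a reflected divided difference method for variational inclusions with a nondifferentiable term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of Jean-Alexis and Piétrus for the inclusion $0\in f(x)+g(x)+F(x)$. Its order $1+p$ is known under Hölder conditions which force $g$ to be strictly differentiable at the solution $x^*$. We obtain the same order, with the same formula for the error constant, when $\nabla f$ is $p$-Hölder, $g$ is continuous and $g(x^*+h)+g(x^*-h)-2g(x^*)=O(\|h\|^{1+p})$. Thus $g$ may be neither differentiable at $x^*$ nor Lipschitz near it.

We assume that $(f+g+F)^{-1}$ is pseudo-Lipschitz uniformly under small translations of the argument of $g$, and that one of four structural conditions holds. One of these admits every $F$ with closed graph between Hilbert spaces, provided that $g$ is Hölder with an exponent above $1/2$. Both assumptions follow from the hypotheses of the original theorem. For equations in arbitrary Banach spaces they reduce to the usual pseudo-Lipschitz property, and for Lipschitz $g$ the condition on the second difference is then also necessary.

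**Keywords:** variational inclusions, pseudo-Lipschitz mappings, divided differences, symmetric smoothness, superlinear convergence.

**Mathematics Subject Classifications:** 49J53, 47H04, 65K10.

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces. This paper deals with the local approximation of a solution $x^*$ of the variational inclusion
$$0\in f(x)+g(x)+F(x). \tag{1}$$
Here $f\colon X\to Y$ is differentiable near $x^*$, $g\colon X\to Y$ is continuous near $x^*$, and $F\colon X\to 2^Y$ has closed graph.

For $g=0$, Dontchev [7] proved the quadratic convergence of Newton's method under a pseudo-Lipschitz assumption, and Piétrus [14] treated Hölder derivatives. A secant approximation of $g$ was used by Cătinaş [4] for equations and by Geoffroy and Piétrus [10] for inclusions. Later methods based on divided differences can be found in [1, 2].

Jean-Alexis and Piétrus [12] introduced the iteration
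$$0\in f(x_k)+g(x_k)+\big(\nabla f(x_k)+[2x_{k+1}-x_k,x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1}). \tag{2}$$
Their hypotheses, with $0<p\le 1$, are the following.

**(H1)** $\nabla f$ is $(L,p)$-Hölder near $x^*$.

**(H2)** $g$ is differentiable at $x^*$, and $\|[x,y;g]-[u,v;g]\|\le\nu(\|x-u\|^p+\|y-v\|^p)$ for $x\ne y$ and $u\neq v$ near $x^*$.

**(H3)** $(f+g+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$, with modulus $M$.

Their theorem states that, for $c>M\big(\frac{L}{p+1}+\nu\big)$, each $x_0$ close to $x^*$ starts a sequence (2) with
$$\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^{1+p}. \tag{3}$$
The closest later work is that of Rashid, Wang and Li [15]. They repaired a gap in the proof and obtained superlinear convergence from Hölder conditions imposed at the solution.

Conditions of this kind leave little room for nonsmoothness. By (H2) and the Cauchy criterion, $[x,y;g]$ has a limit when $x\neq y$ tend to any given point near $x^*$. This limit is the derivative of $g$, so $g$ is of class $C^{1,p}$. Passing to the limit in (H2) also gives the centered condition
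$$\|[x,y;g]-\nabla g(x^*)\|\le\nu(\|x-x^*\|^p+\|y-x^*\|^p), \tag{4}$$
and even this weaker condition makes $g$ strictly differentiable at $x^*$.

We show that $g$ affects the order of (2) through its second difference at the single point $x^*$,
$$\Delta(h)=g(x^*+h)+g(x^*-h)-2g(x^*).$$
Under (H1) and the assumptions (A1)–(A3) of Section 3, estimate (3) holds as soon as
$$\|\Delta(h)\|\le 2\nu\|h\|^{1+p}\qquad\text{for small }h. \tag{5}$$
Zygmund's smoothness condition $\Delta(h)=o(\|h\|)$ [18] gives superlinear convergence. Neither condition restricts the part of $g$ that is odd about $x^*$, and no Lipschitz constant of $g$ has to be small, or even finite.

Assumption (A1) asks for continuity of $g$ near $x^*$ and of $\nabla f$ at $x^*$. Assumption (A2) asks that (H3) hold uniformly when the argument of $g$ is slightly translated. It is equivalent to (H3) if $g$ is strictly differentiable or $F$ is constant, and is stronger in general. Assumption (A3) is a choice among four structural conditions, one of which follows from (4). Hence the theorem of [12] is a special case of ours, in all Banach spaces. We know of no published superlinear result for (2) that goes beyond strictly differentiable $g$.

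Separating the accuracy of a model from the regularity of the subproblems is standard; see Klatte and Kummer [13]. The difficulty here is to prove that regularity. The difference between the model in (2) and $f+g$ need not have a small Lipschitz constant, so the contraction and Lyusternik–Graves arguments of [8, 12] do not apply. We also assume no semismoothness, in contrast with Newton methods such as [11].

For Lipschitz $g$, (A2) is a transversality condition on two graphs, for which dual criteria are known in Asplund spaces; see Bui and Kruger [3]. For non-Lipschitz $g$, the graphs can fail to be transversal although (A2) holds. We handle this by doubling the variables, a device from the theory of viscosity solutions [5], and by using the uniform smoothness of $Y$.

Section 2 collects definitions and two lemmas. Section 3 contains the main theorem, its proof and two corollaries. Section 4 gives an application and two counterexamples concerning (A2) and (A3).

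## 2 Preliminary results

We write $\mathbb B_a(x)$ for the closed ball with center $x$ and radius $a$, and $\operatorname{Gph}F$ for the graph of $F$. The excess is $e(C,C')=\sup_{x\in C}\operatorname{dist}(x,C')$, with $\operatorname{dist}(x,\emptyset)=+\infty$ and $e(\emptyset,C')=0$. We put
$$v^*=-f(x^*)-g(x^*)\in F(x^*).$$

**Definition 1.** Let $(h_u)$ be a family of functions from $X$ to $Y$, indexed by the points $u$ near $x^*$. Its *modulus* $\operatorname{mod}(h_u)\in[0,+\infty]$ is the infimum of the numbers $K>0$ for which there is $a>0$ such that
$$e\big((h_u+F)^{-1}(y')\cap\mathbb B_a(x^*),\,(h_u+F)^{-1}(y'')\big)\le K\|y'-y''\| \tag{6}$$
for all $u\in\mathbb B_a(x^*)$ and $y',y''\in\mathbb B_a(0)$. The family is *admissible* if its members are continuous on a common ball about $x^*$ and $h_u(x)\to-v^*$ as $(u,x)\to(x^*,x^*)$.

For the constant family $h_u=f+g$, finiteness of the modulus is the pseudo-Lipschitz property (H3).

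**Definition 2.** A *divided difference* of $g$ at $x\ne y$ is a bounded linear operator $[x,y;g]$ such that $[x,y;g](y-x)=g(y)-g(x)$.

Such operators always exist, by the Hahn–Banach theorem. Whichever one is chosen,
$$[2x-u,u;g](x-u)=\tfrac12\big(g(2x-u)-g(u)\big),$$
where the left side is read as $0$ if $x=u$. Set
$$m_u(x)=f(u)+\nabla f(u)(x-u)+\tfrac12g(u)+\tfrac12g(2x-u),\qquad \mathcal N(u)=(m_u+F)^{-1}(0).$$
Then (2) says exactly that $x_{k+1}\in\mathcal N(x_k)$.

**Definition 3.** Let $1<r\le2$. The space $Y$ is *$r$-smooth* if there is $C_Y$ such that $\|y+h\|+\|y-h\|\le2+C_Y\|h\|^r$ for all $y,h\in Y$ with $\|y\|=1$.

Hilbert spaces are $2$-smooth, and $L^s$ is $\min\{s,2\}$-smooth for $1<s<\infty$. Let $Y$ be $r$-smooth, let $y\ne0$, and let $y^*$ be a functional of norm one with $\langle y^*,y\rangle=\|y\|$. Since $\|y-h\|\ge\|y\|-\langle y^*,h\rangle$, we have
$$\|y+h\|\le\|y\|+\langle y^*,h\rangle+C_Y\|y\|^{1-r}\|h\|^r. \tag{7}$$

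We call $X$ *Fréchet smooth* if it has an equivalent norm that is Fréchet differentiable away from $0$. This holds for reflexive spaces and for spaces with separable dual, and the square of such a norm is of class $C^1$ [6]. After scaling, we obtain a function $\beta\in C^1(X)$ with $\beta(0)=0$ and $\beta(x)\ge\|x\|^2$.

The first lemma is a parametric form of the classical Lyusternik–Graves iteration (see [8]).

**Lemma 1.** *Let $(h_u)$ be admissible and $0\le M<\infty$. Then $\operatorname{mod}(h_u)\le M$ if and only if, for every $K>M$ and $\varepsilon>0$, there is $b>0$ with the following property. For all $u,x\in\mathbb B_b(x^*)$, $v\in F(x)\cap\mathbb B_b(v^*)$ and $w\in\mathbb B_b(0)$, there are $d\in X$ and $v'\in F(x+d)$ such that*
$$\|d\|\le K\|w\|,\qquad\|h_u(x+d)-h_u(x)+v'-v-w\|\le\varepsilon\|w\|.$$

PROOF. Suppose that $\operatorname{mod}(h_u)\le M$. The case $w=0$ is trivial, so let $w\ne0$. For small $b$, we may apply (6), with a constant smaller than $K$, to $y'=h_u(x)+v$ and $y''=y'+w$. This gives $x+d\in(h_u+F)^{-1}(y'')$ with $\|d\|\le K\|w\|$. Take $v'=y''-h_u(x+d)$.

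Conversely, fix $K>M$, $\varepsilon\in(0,1)$ and the corresponding $b$. Let $u,x_0\in\mathbb B_a(x^*)$ and $y',y''\in\mathbb B_a(0)$, with $v_0=y'-h_u(x_0)\in F(x_0)$. Given $(x_n,v_n)\in\operatorname{Gph}F$, apply the property to $w_n=y''-h_u(x_n)-v_n$, and put $(x_{n+1},v_{n+1})=(x_n+d,v')$. As long as this is possible,
$$\|w_n\|\le\varepsilon^n\|y'-y''\|\le2a,\qquad\|x_n-x^*\|\le a+\frac{2aK}{1-\varepsilon},\qquad\|v_n-v^*\|\le3a+\|h_u(x_n)+v^*\|.$$
By admissibility, all three bounds are below $b$ when $a$ is small, independently of $n$ and of the data. So the construction never stops.

The sequence $(x_n)$ converges to a point $x$ with $\|x-x_0\|\le K\|y'-y''\|/(1-\varepsilon)$, and $v_n\to y''-h_u(x)$. Since the graph of $F$ is closed, $x\in(h_u+F)^{-1}(y'')$. Hence $\operatorname{mod}(h_u)\le K/(1-\varepsilon)$. Let $K\downarrow M$ and $\varepsilon\downarrow0$. ∎

The second lemma is what the proof of Ekeland's principle [9] gives without completeness.

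**Lemma 2.** *Let $\varrho$ be a pseudometric on a set $E$, let $\Psi\colon E\to[0,\infty)$ and let $\pi_0\in E$. There is a $\varrho$-Cauchy sequence $(\pi_n)$ in $E$ such that, for all $n\ge1$ and $\pi\in E$,*
$$\Psi(\pi_n)+\varrho(\pi_n,\pi_0)\le\Psi(\pi_0),\qquad\Psi(\pi)+\varrho(\pi,\pi_n)\ge\Psi(\pi_n)-2^{-n}. \tag{8}$$

PROOF. Put $E_n=\{\pi:\Psi(\pi)+\varrho(\pi,\pi_n)\le\Psi(\pi_n)\}$, and choose $\pi_{n+1}\in E_n$ with $\Psi(\pi_{n+1})\le\inf_{E_n}\Psi+2^{-n-1}$. The sets $E_n$ decrease, which gives the first inequality. The sequence is Cauchy because $\sum_n\varrho(\pi_{n+1},\pi_n)\le\Psi(\pi_0)$. The second inequality is clear if $\pi\notin E_n$, and otherwise follows from $\pi\in E_{n-1}$. ∎

## 3 Convergence analysis

Let $\Omega$ be an open ball about $x^*$, and put $s_u(x)=f(x)+g(x+u-x^*)$. We use the following assumptions.

**(A1)** $f$ is Fréchet differentiable on $\Omega$, $\nabla f$ is continuous at $x^*$, and $g$ is continuous on $\Omega$.

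**(A2)** $M:=\operatorname{mod}(s_u)$ is finite.

**(A3)** At least one of the following holds.

- **(a)** $X$ is Fréchet smooth, $Y$ is $r$-smooth, and
$$\sup\{\|g(z)-g(z')\|:z,z'\in\Omega,\ \|z-z'\|\le t\}=o(t^{1/r})\quad\text{as }t\downarrow0.$$
- **(b)** $\operatorname{Gph}F$ is convex.
- **(c)** $\operatorname{Gph}F-(x^*,v^*)$ coincides near the origin with a cone, not necessarily convex.
- **(d)** $g(z+d)+g(z-d)-2g(z)=o(\|d\|)$ as $(z,d)\to(x^*,0)$.

**Remark 1.** In Hilbert spaces, (a) holds for every $g$ that is Hölder with an exponent above $1/2$, whatever $F$ is. Conditions (b) and (c) restrict neither $g$ nor the spaces. Condition (b) covers equations and systems of inequalities. Condition (c) covers normal cone mappings of polyhedra in $\mathbb R^n$, whose graphs are finite unions of polyhedra, and therefore complementarity problems. Condition (d) holds if $g$ is strictly differentiable at $x^*$.

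Define $D(u)=\operatorname{dist}\big(0,m_u(x^*)+F(x^*)\big)$. Since $v^*\in F(x^*)$,
$$D(u)\le\big\|f(u)+\nabla f(u)(x^*-u)-f(x^*)+\tfrac12\Delta(u-x^*)\big\|. \tag{9}$$
We can now state our main result.

**Theorem 1.** *Assume (A1)–(A3). For every $\kappa>M$ there is $\delta>0$ such that, for each $u\in\mathbb B_\delta(x^*)$, some $x\in\mathcal N(u)$ satisfies*
$$\|x-x^*\|\le\kappa D(u). \tag{10}$$
*In particular, the following statements hold.*

1. *If $\Delta(h)=o(\|h\|)$, every $x_0$ close enough to $x^*$ starts a sequence (2) that converges Q-superlinearly to $x^*$.*
2. *Suppose that $D(u)\le\Lambda\|u-x^*\|^q$ near $x^*$, with $q>1$, and let $c>M\Lambda$. Then every $x_0$ close enough to $x^*$ starts a sequence (2) that converges to $x^*$ and satisfies $\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^q$ for all $k$.*
3. *If (H1) and (5) hold, the conclusion of statement 2 holds with $q=1+p$ for every $c>M\big(\frac L{p+1}+\nu\big)$.*

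The proof needs some more notation. Put $G(z)=\nabla f(x^*)z+g(z)$. For $\theta>0$ and $0\le\mu<\infty$, let $\mathrm P_\theta(\mu)$ be the following property.

> For every $K>\mu$ and $\varepsilon>0$ there is $b>0$ such that, for all $z,x\in\mathbb B_b(x^*)$, $v\in F(x)\cap\mathbb B_b(v^*)$ and $w\in\mathbb B_b(0)$, there are $d\in X$ and $v'\in F(x+d)$ with
> $$\|d\|\le K\|w\|,\qquad\Big\|\frac{G(z+\theta d)-G(z)}\theta+v'-v-w\Big\|\le\varepsilon\|w\|. \tag{11}$$

**Lemma 3.** *Under (A1), $\operatorname{mod}(s_u)\le\mu$ is equivalent to $\mathrm P_1(\mu)$, and $\operatorname{mod}(m_u)\le\mu$ is equivalent to $\mathrm P_2(\mu)$.*

PROOF. Both families are admissible, and
$$s_u(x+d)-s_u(x)=G(z+d)-G(z)+\big(f(x+d)-f(x)-\nabla f(x^*)d\big),\qquad z=x+u-x^*,$$
$$m_u(x+d)-m_u(x)=\tfrac12\big(G(z+2d)-G(z)\big)+\big(\nabla f(u)-\nabla f(x^*)\big)d,\qquad z=2x-u.$$
By (A1) and the mean value inequality, the last term in each line is $o(\|d\|)$ as $(u,x,d)\to(x^*,x^*,0)$. In each line, $(u,x)\mapsto(z,x)$ is a homeomorphism of $X\times X$ fixing $(x^*,x^*)$. Both equivalences now follow from Lemma 1. ∎

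The next proposition is the central step. It transfers regularity from the translated problems to the subproblems of (2), without loss in the modulus.

**Proposition 1.** *Under (A1) and (A3), $\operatorname{mod}(m_u)\le\operatorname{mod}(s_u)$. In cases (a), (c) and (d) the two moduli are equal, whether finite or not.*

PROOF. By Lemma 3, it is enough to compare $\mathrm P_1(\mu)$ and $\mathrm P_2(\mu)$.

*Case (a).* We prove that $\mathrm P_\sigma(\mu)$ implies $\mathrm P_\theta(\mu)$ for all $\sigma,\theta>0$. Let $\omega$ be the modulus of continuity of $G$ on $\Omega$. Since $r>1$, we have $\omega(t)=o(t^{1/r})$.

Fix $K>\mu$ and $\varepsilon>0$. Choose $K_0\in(\mu,K)$ and $\eta\in(0,1)$ such that
$$\frac{K_0}K+\eta(1+\theta K_0)<1. \tag{12}$$
Let $b_0$ be a radius given by $\mathrm P_\sigma(\mu)$ for the pair $(K_0,\eta)$, so small that $\mathbb B_{b_0}(x^*)\subset\Omega$. Take
$$z_0,x_0\in\mathbb B_b(x^*),\qquad v_0\in F(x_0)\cap\mathbb B_b(v^*),\qquad0<\|w\|\le b,$$
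where $b<b_0$ is fixed below. (The case $w=0$ is trivial.)

For $\pi=(z,x,v)$ in $E=\mathbb B_{b_0}(x^*)\times\operatorname{Gph}F$, define
$$R(\pi)=\frac{G(z)-G(z_0)}\theta+v-v_0-w,\qquad\ell(\pi)=\frac{z-z_0}\theta-(x-x_0),$$
$$\Psi(\pi)=\|R(\pi)\|+N\beta(\ell(\pi)),\qquad\varrho(\pi,\pi')=\frac{\|x-x'\|}K+\eta\|z-z'\|.$$
The number $N$ depends on $w$ and is so large that
$$\theta^{-1}\omega\big(\theta\sqrt{\|w\|/N}\big)\le\varepsilon\|w\|/2. \tag{13}$$
The pseudometric ignores $v$. This matters because the increments of $v$ below can be much larger than those of $x$.

Apply Lemma 2 with $\pi_0=(z_0,x_0,v_0)$, for which $\Psi(\pi_0)=\|w\|$. Write $\pi_n=(z_n,x_n,v_n)$, $R_n=R(\pi_n)$ and $\ell_n=\ell(\pi_n)$. The first inequality in (8) gives
$$\|x_n-x_0\|\le K\|w\|,\qquad\|z_n-z_0\|\le\frac{\|w\|}\eta,\qquad\|v_n-v_0\|\le2\|w\|+\theta^{-1}\omega\Big(\frac{\|w\|}\eta\Big).$$
These bounds do not involve $N$. We can therefore fix $b$, independently of $(z_0,x_0,v_0,w)$, so that for all $n$
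$$z_n,\ x_n,\ z_0+\theta(x_n-x_0)\in\mathbb B_{b_0/2}(x^*),\qquad v_n\in\mathbb B_{b_0}(v^*).$$

Suppose first that $\|R_n\|\le\varepsilon\|w\|/2$ for some $n$. Put $d=x_n-x_0$ and $v'=v_n$. Then
$$\|z_n-(z_0+\theta d)\|=\theta\|\ell_n\|\le\theta\sqrt{\|w\|/N},$$
and (13) shows that (11) holds at $(z_0,x_0,v_0)$, as required.

It remains to exclude the possibility that $\|R_n\|>\varepsilon\|w\|/2$ for all $n$. In that case, let $y_n^*$ be a functional of norm one with $\langle y_n^*,R_n\rangle=\|R_n\|$. As $(\pi_n)$ is $\varrho$-Cauchy, $\ell_n$ converges to some $\bar\ell\in X$. Put $\zeta^*=N\nabla\beta(\bar\ell)$.

Let $t\downarrow0$, with $w$ and $N$ fixed, and choose $n=n(t)$ such that $2^{-n}\le t^2$. Apply $\mathrm P_\sigma(\mu)$ at $(z_n,x_n,v_n)$ to the vector $-tR_n/\|R_n\|$. We obtain $d_t$ with $\|d_t\|\le K_0t$ and $v_t'\in F(x_n+d_t)$ such that the increments
$$h_t=G(z_n+\sigma d_t)-G(z_n),\qquad k_t=v_t'-v_n$$
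satisfy
$$\Big\|\sigma^{-1}h_t+k_t+t\frac{R_n}{\|R_n\|}\Big\|\le\eta t. \tag{14}$$
We have $\|h_t\|\le\omega(\sigma K_0t)$ and $\|k_t\|\le\sigma^{-1}\|h_t\|+2t$. Hence
$$\|h_t\|^r+\|k_t\|^r=o(t). \tag{15}$$

We now test the second inequality in (8) separately at the two points $(z_n+\sigma d_t,x_n,v_n)$ and $(z_n,x_n+d_t,v_t')$. Both lie in $E$ for small $t$. The change of $\|R\|$ is bounded by (7), and the remainder there is $o(t)$ by (15) and the lower bound on $\|R_n\|$. The change of $N\beta(\ell)$ is given by $\zeta^*$ up to $o(t)$, because $\beta$ is $C^1$ and $\ell_{n(t)}\to\bar\ell$. We obtain
$$0\le\frac1\theta\langle y_n^*,h_t\rangle+\frac\sigma\theta\langle\zeta^*,d_t\rangle+\eta\sigma K_0t+o(t),$$
$$0\le\langle y_n^*,k_t\rangle-\langle\zeta^*,d_t\rangle+\frac{K_0}Kt+o(t).$$
Multiply the first inequality by $\theta/\sigma$ and add the second. The terms containing $\zeta^*$ cancel, and (14) yields
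$$0\le\langle y_n^*,\sigma^{-1}h_t+k_t\rangle+\Big(\eta\theta K_0+\frac{K_0}K\Big)t+o(t)\le\Big(-1+\eta+\eta\theta K_0+\frac{K_0}K\Big)t+o(t).$$
This contradicts (12).

*Case (b).* Apply $\mathrm P_1(\mu)$ at $(z,x,v)$ to the vector $2w$. This gives $d_1$ and $v_1\in F(x+d_1)$. Put $d=d_1/2$ and $v'=(v+v_1)/2$. By convexity, $v'\in F(x+d)$. Dividing the two inequalities for $(d_1,v_1)$ by $2$ gives (11) with $\theta=2$.

*Case (c).* Again we prove that $\mathrm P_\sigma(\mu)$ implies $\mathrm P_\theta(\mu)$. Let $\lambda=\theta/\sigma$, and let $H$ be the homothety of $X\times Y$ with center $(x^*,v^*)$ and ratio $\lambda$. Both $H$ and $H^{-1}$ map the points of $\operatorname{Gph}F$ that are close to $(x^*,v^*)$ into $\operatorname{Gph}F$.

Put $(x_1,v_1)=H(x,v)$, and apply $\mathrm P_\sigma(\mu)$ at $(z,x_1,v_1)$ to $\lambda w$. We obtain $d_1$ and $v_1'\in F(x_1+d_1)$. By (11) and the continuity of $G$, the point $(x_1+d_1,v_1')$ is close to $(x^*,v^*)$ when $b$ is small. Hence $(x+d,v'):=H^{-1}(x_1+d_1,v_1')$ belongs to $\operatorname{Gph}F$. Since $\sigma d_1=\theta d$ and $v_1'-v_1=\lambda(v'-v)$, division by $\lambda$ gives (11).

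*Case (d).* The expressions in (11) for $\theta=2$ and $\theta=1$ differ by
$$\tfrac12\big(g(z+2d)-2g(z+d)+g(z)\big),$$
which is $o(\|d\|)$ as $(z,d)\to(x^*,0)$. So $\mathrm P_1(\mu)$ and $\mathrm P_2(\mu)$ are equivalent. ∎

PROOF OF THEOREM 1. Choose $K\in(M,\kappa)$. By Proposition 1, the family $(m_u)$ satisfies (6) with this $K$ and some $a>0$. By (9), $D(u)\to0$ as $u\to x^*$. Take $\delta\le a$ such that $(\kappa/K)D(u)\le a$ on $\mathbb B_\delta(x^*)$, and let $u$ lie in this ball.

If $D(u)=0$, then $x^*\in\mathcal N(u)$, because $F(x^*)$ is closed. Otherwise, choose $y'\in m_u(x^*)+F(x^*)$ with $\|y'\|<(\kappa/K)D(u)$. Inequality (6) with $y''=0$ gives
$$\operatorname{dist}(x^*,\mathcal N(u))\le K\|y'\|<\kappa D(u).$$
This proves (10).

In statements 1 and 2 we have $D(u)=o(\|u-x^*\|)$; for statement 1 this follows from (9) and (A1). Reduce $\delta$ so that $\kappa D(u)\le\frac12\|u-x^*\|$ on $\mathbb B_\delta(x^*)$. Starting from any $x_0$ in this ball, (10) produces a sequence (2) that stays in the ball, converges to $x^*$, and satisfies $\|x_{k+1}-x^*\|\le\kappa D(x_k)$. This proves statement 1. It also proves statement 2, if $\kappa$ is chosen with $\kappa\Lambda\le c$.

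Finally, (H1), (5) and (9) give $D(u)\le\big(\frac L{p+1}+\nu\big)\|u-x^*\|^{1+p}$, and statement 3 follows. ∎

In the next two corollaries, the only regularity assumption is the original one, (H3).

**Corollary 1.** *Assume (H1), (H3) and (5), and let $g$ be strictly differentiable at $x^*$. Then the conclusion of statement 3 of Theorem 1 holds with the modulus $M$ of (H3). This applies in particular under (H1), (H3) and (4), and hence under (H1)–(H3).*

PROOF. Assumptions (A1) and (A3)(d) hold on a small ball $\Omega$. By Lemma 1 for the constant family $f+g$, (H3) gives property $\mathrm P_1(M)$ restricted to $z=x$. Strict differentiability gives
$$G(z+d)-G(z)=G(x+d)-G(x)+o(\|d\|)\quad\text{as }(z,x,d)\to(x^*,x^*,0),$$
which removes the restriction. By Lemma 3, $\operatorname{mod}(s_u)\le M$, and Theorem 1 applies.

Condition (4) implies strict differentiability. It also gives $\|g(x^*\pm h)-g(x^*)\mp\nabla g(x^*)h\|\le\nu\|h\|^{1+p}$, and hence (5). ∎

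In [12], $M$ is defined after linearizing $f$ at $x^*$. By Lemma 1, this does not change the modulus.

**Corollary 2.** *Let $X$ and $Y$ be arbitrary Banach spaces, and let $F\equiv C$ for a closed convex set $C$. Under (A1) and (H3), all conclusions of Theorem 1 hold with the modulus $M$ of (H3).*

*Suppose in addition that $g$ is Lipschitz near $x^*$, and let $q>1$. Then the following are equivalent:*

- *there is $c$ such that every $x_0$ close enough to $x^*$ starts a sequence (2) with $\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^q$ for all $k$;*
- *$D(u)=O(\|u-x^*\|^q)$.*

*If moreover $C=\{0\}$, (H1) holds and $q=1+p$, both are equivalent to $\Delta(h)=O(\|h\|^{1+p})$.*

PROOF. As above, (H3) gives $\mathrm P_1(M)$ for $z=x$. Since $F$ is constant, $x$ plays no role in that property. Hence $\operatorname{mod}(s_u)\le M$. As (A3)(b) holds, Theorem 1 applies. In particular, the second of the two conditions implies the first.

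If $g$ is Lipschitz, the functions $m_u$ with $u$ near $x^*$ have a common Lipschitz constant $\lambda$ near $x^*$. For $x\in\mathcal N(u)$ close to $x^*$ we have $-m_u(x)\in C$, so
$$D(u)\le\|m_u(x)-m_u(x^*)\|\le\lambda\|x-x^*\|.$$
Taking $u=x_0$ and $x=x_1$ proves the converse implication.

If $C=\{0\}$, then (9) is an equality. Under (H1), its terms in $f$ add up to $O(\|u-x^*\|^{1+p})$. This gives the last assertion. ∎

## 4 Examples

**Example 1 (quadratic convergence for a non-Lipschitz $g$).** Let $X=Y=\mathbb R^n$ be Euclidean and let $F$ be maximal monotone. Let $\nabla f$ be Lipschitz, with $\langle\nabla f(x^*)d,d\rangle\ge\gamma\|d\|^2$ for some $\gamma>0$. For $0<\alpha<1$, take
$$g(x)=\sum_{i=1}^m\varphi(\langle a_i,x\rangle-b_i)\,a_i,\qquad\varphi(t)=\operatorname{sgn}(t)|t|^\alpha,\qquad a_i\ne0.$$
This is the gradient of the loss in $\ell_{1+\alpha}$ regression. If some residual $\langle a_i,x^*\rangle-b_i$ vanishes, then $g$ is neither differentiable at $x^*$ nor Lipschitz near it.

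Each mapping $G(\cdot+s)+F$ is maximal monotone and $\gamma$-strongly monotone. Its inverse is therefore single-valued and $\gamma^{-1}$-Lipschitz on $\mathbb R^n$ [16, Chapter 12]. Thus $\mathrm P_1(\gamma^{-1})$ holds, and so does (A2). Condition (A3)(a) holds if $\alpha>1/2$. Condition (A3)(c) holds for every $\alpha$ if $F$ is the normal cone mapping of a polyhedron.

Each term of $g$ is either $C^2$ near $x^*$ or odd about $x^*$, so $\Delta(h)=O(\|h\|^2)$. In both cases, Theorem 1 gives quadratic convergence, whichever residuals vanish.

The simplest instance is $n=1$, $f(x)=x$, $g=\varphi$, with $F$ the normal cone mapping of $[0,\infty)$. There the graphs of $-(f+g)$ and $F$ share a vertical tangent at the origin and are not transversal.

**Example 2 ((A2) cannot be replaced by (H3)).** We adapt the classical idea of a continuous set-valued mapping of the disc without fixed points; see [17]. Let $X=Y=\mathbb C\times\mathbb R$ be Euclidean. Let $\Pi_\lambda$ be the projection of $\mathbb C$ onto the closed disc of radius $\lambda$ about $0$. The mapping $(\zeta,\lambda)\mapsto\Pi_\lambda\zeta$ is Lipschitz.

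For $|\zeta|\le1/2$, let $W(\zeta)$ be the unit circle. For $1/2<|\zeta|\le1$, let $W(\zeta)$ be the unit circle without the open arc of center $\zeta/|\zeta|$ and angular half-width $|\zeta|-1/2$. The center and the width are Lipschitz on the annulus, so $W$ is Lipschitz for the Hausdorff distance. Also, $\zeta\notin W(\zeta)$ for every $\zeta$.

Since $W$ is bounded, its homogeneous extension $\lambda W(\zeta/\lambda)$ is Lipschitz on the cone $|\zeta|\le\lambda$. Hence
$$S(\zeta,t)=|t|\,W\big(\Pi_{|t|}\zeta/|t|\big)\times\{0\}\quad(t\ne0),\qquad S(\zeta,0)=\{(0,0)\},$$
is Lipschitz with compact values. Put
$$F=S^{-1},\qquad f(\zeta,\tau)=(0,\tau^2),\qquad g(\zeta,\tau)=(-\Pi_{2\tau^2}\zeta,0),\qquad x^*=0.$$
Both $f$ and $g$ vanish on the domain of $F$. Thus $(f+g+F)^{-1}=S$, and (H3) holds. The function $g$ is Lipschitz near $0$ and satisfies $\|g(x)\|\le2\|x\|^2$. So $g$ is differentiable at $0$, and (H1), (5), (A1) and (A3)(a) hold with $p=1$.

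Let $u=(0,\tau)$ with $\tau\ne0$. For $x=(\zeta,0)$ we have $m_u(x)=-(\Pi_{\tau^2}\zeta,\tau^2)$. Thus $x\in\mathcal N(u)$ would imply $|\zeta|=\tau^2$ and $\zeta/\tau^2\in W(\zeta/\tau^2)$, which is impossible. Hence $\mathcal N(u)=\emptyset$. Under (H1) and (H3), differentiability of $g$ at $x^*$ does not even guarantee a first iterate.

**Example 3 ((A3) cannot be omitted).** Let $X=\ell_1\times\mathbb R$ with the sum norm, and let $Y=\mathbb R$. Let $(t_i)$ be a sequence of positive rationals in which each positive rational occurs infinitely often. For $x=(\xi,\tau)$, put
$$f(x)=-\tau^2,\qquad g(x)=\sum_i\operatorname{sgn}(\xi_i)\max\{|\xi_i|-t_i,0\}.$$
Let $F(x)=[-\frac12g(2x),\infty)$ if $\tau=0$, and $F(x)=\emptyset$ otherwise. The function $g$ is odd and $1$-Lipschitz, so $\Delta\equiv0$ at the solution $x^*=0$.

On the domain of $F$,
$$s_u(x)+F(x)=\big[g(x+u)-\tfrac12g(2x),\infty\big).$$
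Let $y'$ belong to this set. Every $y''\ge y'$ belongs to it too. If $y''<y'$, choose a rational $t$ with $2(y'-y'')<t<3(y'-y'')$. Let $d_i$ be $t$ times the $i$-th unit vector of $\ell_1$. As $i\to\infty$ through the indices with $t_i=t$,
$$g(x+u+d_i)-g(x+u)\to0,\qquad g(2x+2d_i)-g(2x)\to t.$$
Hence $y''\in s_u(x+d_i)+F(x+d_i)$ for large such $i$, and (A2) holds with $M\le3$.

However, if $u=(0,\tau)$ with $\tau\ne0$, then $m_u(x)+F(x)=[\tau^2,\infty)$ on the whole domain of $F$. Again $\mathcal N(u)=\emptyset$.

## Concluding remarks

- In cases (a), (c) and (d), Proposition 1 shows that (A2) is necessary and sufficient for the mappings $(m_u+F)^{-1}$ to be pseudo-Lipschitz uniformly in $u$. We do not claim that it is necessary for convergence in each individual problem.

- The contributions of $f$ and $g$ in (9) can cancel. If (H3) holds, $f$ and $g$ are $C^3$ near $x^*$, and $\nabla^2f(x^*)=\nabla^2g(x^*)$, then $D(u)=O(\|u-x^*\|^3)$. Theorem 1 then gives cubic convergence.

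- Condition (5) excludes kinks such as $g(x)=|x|$ at $x^*=0$, and Corollary 2 shows that this is a limitation of method (2) itself. It disappears if the node $2x_{k+1}-x_k$ is replaced by $x_k+\theta(x_{k+1}-x_k)$ with $0<\theta\le1$. Under (A1), (A2) and (a) or (c), we proved $\mathrm P_\theta(M)$, so (10) holds for the corresponding model. With $u=x^*+h$, the term $\frac12\Delta(h)$ in (9) becomes
$$g(x^*+h)-g(x^*)+\theta^{-1}\big(g(x^*+(1-\theta)h)-g(x^*+h)\big).$$
This is $O(\|h\|^{1+p})$ whenever $g(x^*+h)-g(x^*)$ is positively homogeneous up to $O(\|h\|^{1+p})$. Under (H1), the modified method then has order $1+p$.

- As in [12], Theorem 1 asserts the existence of a convergent sequence; it does not cover every choice of $x_{k+1}\in\mathcal N(x_k)$. We do not know whether the exponent $1/r$ in (A3)(a) is optimal.
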